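# Wide panels of extremes: when the endpoint binds

Claude

*Autonomous unpublished manuscript*

**Abstract.** Panels of maxima are usually fitted by summing marginal generalized extreme value log-likelihoods and correcting the standard errors for cross-sectional dependence. We ask whether this remains valid when the number of individuals $N$ grows with the number of periods $T$. For shape parameters in $(-1/2,0)$ it need not. Under arbitrary cross-sectional dependence, the estimator is asymptotically the projection of its usual linear approximation onto a random polyhedron, and we give a necessary and sufficient condition for the usual normal limit. When $N$ is comparable to $T$, the classical threshold $-1/2$ moves to $-1/3$ for a Gumbel copula and to $-1/4$ for a Gaussian copula. Below the threshold, a nominal 95% Wald region has limiting coverage 47.5%. Dependence can also destroy exact recovery of well-separated latent groups, and for the Gumbel copula we find the power of $T$ at which this happens. A floor on the density restores both normality and exact recovery.

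## 1. Introduction

Records of extremes are short, so it is natural to pool many of them. Dupuis, Engelke and Trapin (2023) formalize this idea in a panel regression with generalized extreme value (GEV) margins and latent groups. They estimate it by quasi maximum likelihood (QML), treating individuals as independent, and use the sandwich variance of Chandler and Bate (2007). Their theory keeps $N$ fixed. Their temperature study, however, has $N=127$ stations, $T=99$ years and shape estimates near $-1/4$. They also observe, in simulations with positive shapes, that dependence makes the groups easier to find. We ask whether adding dependent individuals to a correctly specified panel can do harm.

Existing results suggest that it cannot. For independent data, the GEV likelihood behaves regularly when the shape $\xi$ exceeds $-1/2$ (Smith, 1985; Bücher and Segers, 2017; Dombry and Ferreira, 2019). Regression versions are studied by Bücher et al. (2025) and, for Fréchet margins, by Reverbel and Segers (2026). Sandwich inference for smooth criteria tolerates growing clusters (Hansen and Lee, 2019). Latent groups in linear panels are recovered exactly when $N$ is any power of $T$ (Bonhomme and Manresa, 2015).

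None of these results combines a moving support with a growing, strongly dependent cross-section. Bücher and Segers (2017) use the fact that, with probability tending to one, no observation lies within estimation error of the endpoint. Yoshida, Momoki and Kawano (2026), who pool finitely many dependent generalized Pareto samples, assume the corresponding property. In a wide panel it can fail. Common shocks keep the estimation error at order $T^{-1/2}$, while additional individuals push the largest observation ever closer to the endpoint.

We determine the consequences for estimation, inference and grouping. Projected Gaussian limits are familiar when a parameter lies on the boundary of its space (Chernoff, 1954; Self and Liang, 1987). Random support constraints are familiar in regressions with infinite information (Smith, 1994; Chernozhukov and Hong, 2004). Here both arise at an interior parameter with finite information.

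Section 2 presents the model and its limit theory, and Section 3 evaluates the conditions for three copulas. Section 4 treats latent groups, and Section 5 gives a remedy. Section 6 discusses the scope of the results. Proofs are in the Appendix.

## 2. A wide panel model for extremes

### 2.1. The panel GEV regression model

We observe maxima $Y_{it}$ with covariates $x_{it}$, for $i\le N$ and $t\le T$. Limits are taken as $T\to\infty$, with $N=N_T$ arbitrary unless stated otherwise. Write $n=NT$, and let $\mathbb P_n$ denote the average over all $(i,t)$. The GEV parameters $\mu,\sigma,\xi$ are functions of $x$ and of $\theta\in\Theta\subset\mathbb R^P$.

When $\xi<0$, put $k=-1/\xi$ and $\lambda=k\sigma$. The upper endpoint is $b=\mu+\lambda$. In terms of the gap $D_\theta=b(x;\theta)-Y$, the log-density is
$$
\ell_\theta=\log k-k\log\lambda+(k-1)\log D_\theta-(D_\theta/\lambda)^k \tag{1}
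$$
if $D_\theta>0$, and $-\infty$ otherwise. The QML estimator $\hat\theta$ maximizes $\mathbb P_n\ell_\theta$ over $\Theta$.

At the true value $\theta_0$, denote the gaps by $D_{it}$, their minimum by $D_{\min}$, and the scores by $s_{it}$. Let $a(x)=\nabla_\theta b(x;\theta_0)$.

**Assumption 1.** The covariates are deterministic and lie in a compact set $\mathcal X$. Their empirical distribution converges weakly to a law $\nu$ with support $\mathcal X$. The vectors $\mathbf Y_t=(Y_{1t},\dots,Y_{Nt})$ are independent over $t$, with the GEV margins given by $\theta_0$ and arbitrary copulas.

**Assumption 2.**

- (i) $\Theta$ is compact with $\theta_0$ in its interior. The map $(\mu,\sigma,\xi)$ is continuous on $\mathcal X\times\Theta$, with $\sigma>0$ and $\xi>-1$. Its first two $\theta$-derivatives are jointly continuous near $\theta_0$.
- (ii) Every $\theta\ne\theta_0$ changes $(\mu,\sigma,\xi)$ at some $x$.
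- (iii) $-1/2<\xi(x;\theta_0)<0$ on $\mathcal X$, and the $\nu$-average $I$ of the marginal Fisher information is positive definite.
- (iv) Some vector $v$ satisfies $a(x)^\top v\ge1$ on $\mathcal X$.

An intercept in the location gives (iv). By the model *without covariates* we mean $\theta=(\mu,\sigma,\xi)$.

### 2.2. The limit of the QML estimator

The usual linear approximation to $\hat\theta-\theta_0$ is $Z=I^{-1}\mathbb P_ns$. Let $r=r_T>0$ satisfy $r=O(T^{-1/2})$ and $\mathbb E|Z|^2=O(r^2)$. One can always take $r=T^{-1/2}$, and under independence one can take $r=n^{-1/2}$.

Let $\Pi_S$ be the projection onto a closed convex set $S$ in the norm $\|h\|^2=h^\top Ih$. Define
$$
K=\{h: D_{it}+a(x_{it})^\top h\ge0\text{ for all }i,t\},\qquad
\mathcal C=\{h:a(x)^\top h\ge0\text{ for all }x\in\mathcal X\}.
$$

**Theorem 1.** *Under Assumptions 1 and 2, $\hat\theta-\theta_0=\Pi_KZ+o_p(r)$.*

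To obtain limit laws, we assume a central limit theorem for $Z$.

**Assumption 3.** $\operatorname{Var}(Z)/r^2\to\Sigma$, with $a(x)^\top\Sigma a(x)>0$ on $\mathcal X$. The independent summands $z_t=(rn)^{-1}I^{-1}\sum_is_{it}$ of $Z/r$ satisfy Lindeberg's condition.

The scores have bounded moments of some order above two, so Lindeberg's condition is automatic when $r=T^{-1/2}$. Let $\zeta\sim\mathcal N(0,\Sigma)$. We call the panel *saturated* if
$$
r^{-1}\min\{D_{it}:x_{it}\in O\}\xrightarrow{p}0\quad\text{for every open set $O$ meeting }\mathcal X.
$$

**Theorem 2.** *Let Assumptions 1–3 hold.*

- *(i) $(\hat\theta-\theta_0)/r\xrightarrow{d}\zeta$ if and only if $D_{\min}/r\xrightarrow{p}\infty$.*
- *(ii) In a saturated panel, $(\hat\theta-\theta_0)/r\xrightarrow{d}\Pi_{\mathcal C}\zeta$.*
- *(iii) Without covariates, if $D_{\min}/r\xrightarrow{d}W<\infty$, then*
$$
\frac{\hat\theta-\theta_0}{r}\xrightarrow{d}\zeta+\max\{0,-a^\top\zeta-W\}\,\frac{I^{-1}a}{a^\top I^{-1}a},
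$$
*where $W$ and $\zeta$ are independent.*

In case (iii), the normalized error of the fitted endpoint converges to $\max(a^\top\zeta,-W)$. It therefore has a positive first-order bias.

### 2.3. Sandwich inference

The sandwich estimator is $A^{-1}BA^{-1}$, where
$$
A=-\mathbb P_n\nabla^2\ell_{\hat\theta},\qquad B=\sum_t\hat g_t\hat g_t^\top,\qquad \hat g_t=\frac1n\sum_i\nabla\ell_{\hat\theta}(Y_{it}).
$$
The Wald region of level $p\in(0,1)$ consists of the $\theta$ for which $\{u^\top A(\hat\theta-\theta)\}^2\le\chi^2_{P,p}\,u^\top Bu$ for all $u$. This is the usual ellipsoid when $A$ and $B$ are invertible.

**Theorem 3.** *Let Assumptions 1–3 hold with $\Sigma$ nonsingular.*

- *(i) If $D_{\min}/r\xrightarrow{p}\infty$, the coverage of the Wald region tends to $p$.*
- *(ii) If the panel is saturated and $D_{\min}/r^2\xrightarrow{p}\infty$, the coverage tends to $p\Pr(\zeta\in\mathcal C)\le p/2$. Without covariates the limit is $p/2$.*
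- *(iii) In a saturated panel without covariates, the two-sided delta-method interval for the endpoint has limiting coverage $p/2$. For a continuously differentiable function of $\theta$ whose gradient at $\theta_0$ is not a multiple of $a$, the limiting coverage is $p$.*

The condition $D_{\min}/r^2\xrightarrow{p}\infty$ holds whenever $N=O(T)$, by a union bound. Part (iii) shows that the failure is easy to overlook. Two-sided intervals for $\mu$, $\sigma$, $\xi$ and each fixed return level remain asymptotically correct, although the joint region loses half its coverage.

## 3. Three dependence structures

Consider the model without covariates. Suppose first that each $\mathbf Y_t$ has a max-stable copula with extremal coefficient $\vartheta_N\in[1,N]$. Then $T\vartheta_N(D_{\min}/\lambda)^k$ is standard exponential, and the condition in Theorem 2(i) becomes
$$
r\,(T\vartheta_N)^{|\xi|}\to0. \tag{2}
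$$
This compares two effective sample sizes: $r^{-2}$ for averages and $T\vartheta_N$ for maxima. Under independence both equal $n$, and (2) is Smith's condition $\xi>-1/2$.

The two sizes differ for the other copulas simulated by Dupuis, Engelke and Trapin (2023). These are the Gumbel copula with parameter $\alpha>1$ and the Gaussian copula with common correlation $\rho\in(0,1)$. Let $N=T^{\beta+o(1)}$ with $\beta>0$, and put
$$
\kappa=\begin{cases}
1+\beta/\alpha,&\text{Gumbel},\\
1+\beta,&\text{Gaussian, }\rho(1+\beta)\le1,\\
\{\sqrt\rho+\sqrt{(1-\rho)\beta}\}^2,&\text{Gaussian, }\rho(1+\beta)>1.
\end{cases}
$$

**Corollary 1.** *For these two copulas, Assumption 3 holds with $r=T^{-1/2}$ and $\Sigma$ nonsingular. The estimator is asymptotically normal if $\xi>-1/(2\kappa)$, and the panel is saturated if $\xi<-1/(2\kappa)$.*

For $\beta=1$, the thresholds are as follows.

| Copula | Independence | Gumbel, $\alpha=2$ | Gaussian, $\rho=1/2$ |
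|---|---|---|---|
| Threshold for $\xi$ | $-1/2$ | $-1/3$ | $-1/4$ |

## 4. Recovery of the latent groups

We now let individual $i$ belong to an unknown group $\tau_i^0\in\{1,\dots,G\}$.

**Assumption 4.** The number $G\ge2$ is fixed and known, each group contains a fraction of the individuals bounded away from zero, and $N=T^{\beta+o(1)}$ with $\beta>0$. The $\mathbf Y_t$ are independent. Group $g$ follows the model without covariates, with a fixed parameter $\theta_g$ satisfying Assumption 2. The endpoints satisfy $b_1<\dots<b_G$.

Put $L_i(\theta)=\sum_t\ell_\theta(Y_{it})$. Let $(\hat\theta_1,\dots,\hat\theta_G,\hat\tau)$ maximize the sum over $i$ of $L_i$ evaluated at the parameter of the assigned group. This is the criterion that the EM algorithm of Dupuis, Engelke and Trapin (2023) increases, by alternating group-wise QML with reassignment of individuals. Statements about $\hat\tau$ hold up to relabeling. A subscript $g$ marks the quantities of Section 2 computed in the true group $g$.

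**Theorem 4.** *Let Assumption 4 hold, with $\mathbb E|Z_g|^2=O(r^2)$ for all $g$.*

*(i) For arbitrary copulas, the number of misassigned individuals is $O_p(Nr^2)$. Hence $\Pr(\hat\tau=\tau^0)\to1$ under independence for every $\beta$, and under any dependence if $N=o(T)$.*

*(ii) For arbitrary copulas, $\tau^0$ is a fixed point of the EM iteration with probability tending to one.*

*(iii) Let $\mathbf Y_t$ have the Gumbel copula with $\alpha>1$. Put $\gamma_g=|\xi_g|$ and*
$$
\beta_g=\max\left\{\frac{\alpha(1-2\gamma_g)}{2\gamma_g},\ \frac{\alpha(1+2\gamma_g)}{2(\alpha-\gamma_g)}\right\}. \tag{3}
$$
*If $\beta\ne\beta_g$ for all $g<G$, then*
$$
\Pr(\hat\tau=\tau^0)\to\Pr\big(a_g^\top\zeta_g>0\text{ for all $g<G$ with }\beta>\beta_g\big),
$$
*where $(\zeta_g)_g$ is the centered Gaussian limit of $(\sqrt T Z_g)_g$. In particular, for $G=2$ the limit is $1$ if $\beta<\beta_1$ and $1/2$ if $\beta>\beta_1$.*

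The failure in (iii) comes from the individual that holds a group's record, which prevents the fitted endpoint from moving down. Sending this individual to a group with a higher endpoint costs about $T$ in log-likelihood, but improves the fit for all remaining members. The first term of (3) determines when the constraint binds, and the second when the gain exceeds the cost. By (ii), the true grouping is still a fixed point, but comparing fixed points by their likelihood can reject it.

For $\alpha=2$ and $\xi_1=-1/3$ we have $\beta_1=1$. The condition $N=o(T)$ in (i) therefore cannot be relaxed to any higher power of $T$.

## 5. A floored likelihood

Both failures arise because one observation can impose an infinite penalty. We remove this possibility by using
$$
\ell^\flat_\theta=\max\{\ell_\theta,\,-3\log n\}.
$$
Constant densities serve a related purpose in robust clustering (Coretto and Hennig, 2016), and Castro-Camilo, Huser and Rue (2022) modify the GEV to avoid its lower endpoint. Let $\hat\theta^\flat$ and $\hat\tau^\flat$ denote the estimators based on $\ell^\flat$.

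**Theorem 5.** *Let $\log N=O(\log T)$, with arbitrary copulas.*

- *(i) Under Assumptions 1 and 2, $\hat\theta^\flat-\theta_0=Z+o_p(r)$.*
- *(ii) Suppose also that Assumption 3 holds with $r=T^{-1/2}$. Compute $A$ and $B$ at $\hat\theta^\flat$, omitting observations whose fitted gap is at most $T^{-1/3}$. Then $TA^{-1}BA^{-1}\xrightarrow{p}\Sigma$.*
- *(iii) Under Assumption 4, $\Pr(\hat\tau^\flat=\tau^0)\to1$ for every $\beta$.*

The price is that some observations may exceed the fitted endpoint.

## 6. Discussion

In a panel, the regularity of the GEV likelihood depends on the copula and the width as well as on the shape. The relevant comparison is between the smallest gap and the estimation error. When the gap is the smaller of the two, a variance correction alone cannot restore the normal limit.

Our results are asymptotic and do not measure the effect in any particular data set. They assume exact GEV margins with negative shape, and independence over time. The results on groups assume known $G$ and no covariates, and they leave the critical exponents $\beta=\beta_g$ open.

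## Appendix

Throughout, $C$ is a generic constant and "w.h.p." means with probability tending to one. We write $\theta=\theta_0+h$, $\hat h=\hat\theta-\theta_0$, $\ell_0=\ell_{\theta_0}$ and $Q=-\nabla^2\ell_0$. Hats denote evaluation at $\hat\theta$. The variables $E_{it}=(D_{it}/\lambda)^k$ are standard exponential, and $\ell_0=-\log\sigma+(1+\xi)\log E-E$.

### A.1. Local expansions

Suppose $f(x,e)$ is continuous in $x$ and dominated by a function of $e$ that is integrable under the exponential law. Then $\mathbb P_nf\to\int\mathbb Ef(x,E)\,d\nu$ in $L^1$. Indeed, for bounded $f$ the variance is $O(1/T)$, and truncation gives the general case. For $\xi>-1/2$ we have $\mathbb Es=0$, and $\mathbb EQ$ is the Fisher information (Prescott and Walden, 1980; Smith, 1985).

Near $\theta_0$ there are constants with $2<k_-\le k_\theta\le k_+$ and $|D_\theta-D|\le L|h|$. With $a_\theta=\nabla b(x;\theta)$, differentiation of (1) gives
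$$
\begin{aligned}
\nabla\ell_\theta&=(k_\theta-1)a_\theta/D_\theta+O(1+|\log D_\theta|+D_\theta^{k_++1}),\\
-\nabla^2\ell_\theta&=(k_\theta-1)a_\theta a_\theta^\top/D_\theta^2+O(D_\theta^{-1}+D_\theta^{k_++1}).
\end{aligned}\tag{A.1}
$$
Put $\Psi=E^{-1/k_-}+E^{k_++1}$ and fix $q\in(2,k_-)$, so that $\mathbb E\Psi^q<\infty$.

For $c\in(0,1/2]$, call an observation *regular* at $\theta$ if $D_\theta\ge cD$, and *squeezed* if $0<D_\theta<cD$. The default is $c=1/2$. Regular observations satisfy $|\nabla\ell_\theta|\le C\Psi$ and $|\nabla^2\ell_\theta|\le C\Psi^2$. In particular, $\mathbb P_nQ\xrightarrow{p}I$. Squeezed observations satisfy $D\le2L|h|$. Finally, let
$$
F(h)=h^\top IZ-\tfrac12\|h\|^2=\tfrac12\|Z\|^2-\tfrac12\|h-Z\|^2.
$$

**Lemma 1.** *For fixed $c$ and any $\eta_T\to0$, uniformly in $|h|\le\eta_T$,*
$$
\mathbb P_n\max(\ell_\theta-\ell_0,-c)=F(h)+o_p(|h|^2),\tag{A.2}
$$
$$
\mathbb P_n\nabla\ell_\theta1_{\rm reg}=I(Z-h)+o_p(|h|),\qquad -\mathbb P_n\nabla^2\ell_\theta1_{\rm reg}=I+o_p(1).\tag{A.3}
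$$

**Proof.** Consider the three remainders
$$
\frac{|\max(\ell_\theta-\ell_0,-c)-h^\top s+\frac12h^\top Qh|}{|h|^2},\qquad
\frac{|\nabla\ell_\theta1_{\rm reg}-s+Qh|}{|h|},\qquad
|\nabla^2\ell_\theta1_{\rm reg}+Q|.
$$
They tend to zero with $h$, uniformly over $x$ and over $E$ in compact subsets of $(0,\infty)$. By Markov's inequality, it suffices to bound each by $C\Psi^2$. For the third this is immediate.

If $L|h|\le D/2$, the observation is regular on the segment from $\theta_0$ to $\theta$, and $|\ell_\theta-\ell_0|\le C|h|\Psi$. The bounds follow from Taylor's formula and $0\le\max(u,-c)-u\le u^2/c$.

If $L|h|>D/2$, then $|h|\Psi\ge1/C$, and (1) gives
$$
\ell_\theta-\ell_0\le C+C\log(1+L|h|/D)+C|h||\log D|\le C|h|\Psi.
$$
Every term of the first numerator is then at most $C|h|^2\Psi^2$ in absolute value, and every term of the second is at most $C|h|\Psi^2$. ∎

### A.2. Proofs of Theorems 1 and 2

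For a closed convex set $S$, the projection inequality reads
$$
F(h)\le F(\Pi_SZ)-\tfrac12\|h-\Pi_SZ\|^2,\qquad h\in S.\tag{A.4}
$$

**Proof of Theorem 1.** Consistency follows by the method of Wald (1949). Since $\xi>-1$ on a compact set, the density is bounded and jointly continuous. For $\theta\ne\theta_0$, identification gives $\int\mathbb E(\ell_\theta-\ell_0)\,d\nu<0$. By monotone convergence, there are a closed ball $U$ around $\theta$ and a constant $m$ such that
$$
f_U=\sup_{\theta'\in U\cap\Theta}\max(\ell_{\theta'}-\ell_0,-m)\tag{A.5}
$$
has negative mean. Finitely many such balls cover the complement of any open neighborhood of $\theta_0$. The law of large numbers gives $\hat h\xrightarrow{p}0$. By (A.2),
$$
0\le\mathbb P_n(\ell_{\hat\theta}-\ell_0)\le F(\hat h)+o_p(|\hat h|^2),
$$
so $\hat h=O_p(r)$.

Let $z^*=\Pi_KZ$. Since $0\in K$, we have $\|z^*\|\le\|Z\|$. Fix $\varepsilon,M>0$, work on the event $|z^*|\le Mr$, and put $h_\varepsilon=z^*+\varepsilon rv$. For large $T$, every observation and every $u\in[0,1]$ satisfy
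$$
D_{\theta_0+uh_\varepsilon}\ge(1-u)D+u(D+a^\top z^*+\varepsilon r/2).
$$
The last bracket is at least $\max(\varepsilon r/2,D-LMr)\ge cD$, where $c=\min\{1/2,\varepsilon/(4LM)\}$. All observations are thus regular along the segment. Integrating (A.3) gives
$$
\mathbb P_n(\ell_{\theta_0+h_\varepsilon}-\ell_0)=F(h_\varepsilon)+o_p(r^2).
$$
As $\varepsilon$ and $M$ are arbitrary, optimality of $\hat\theta$ implies $F(\hat h)\ge F(z^*)-o_p(r^2)$.

All fitted gaps are positive, so $h'=\hat h+C|\hat h|^2v$ lies in $K$ for a suitable $C$. Also $F(h')=F(\hat h)+o_p(r^2)$. Now (A.4) gives $h'-z^*=o_p(r)$. ∎

The next lemma is a version of the asymptotic independence of sums and maxima (Chow and Teugels, 1978).

**Lemma 2.** *Under Assumption 3, let $H_t$ be an event determined by $\mathbf Y_t$, and let $H=\bigcap_tH_t^c$. For every $u$,*
$$
\mathbb E(e^{\mathrm iu^\top Z/r}1_H)-\Pr(H)\,\mathbb Ee^{\mathrm iu^\top\zeta}\to0.
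$$

**Proof.** Put $p_t=\Pr(H_t)$ and pass to subsequences. If $\sum_tp_t\to\infty$, both terms vanish. Otherwise we may take $\sum_tp_t$ bounded. For every $\varepsilon>0$,
$$
\big|\mathbb E(e^{\mathrm iu^\top z_t}1_{H_t^c})-(1-p_t)\mathbb Ee^{\mathrm iu^\top z_t}\big|\le2|u|\varepsilon p_t+4\Pr(|z_t|>\varepsilon).
$$
The sum of these bounds dominates the difference of the products over $t$. Lindeberg's condition and the central limit theorem complete the proof. ∎

**Proof of Theorem 2.** (i) If $D_{\min}/r\xrightarrow{p}\infty$, then $Z\in K$ w.h.p., and Theorem 1 applies.

Conversely, suppose $\hat h/r\xrightarrow{d}\zeta$. Taking $h=0$ in (A.4) gives $\|Z\|^2\ge\|z^*\|^2+\|Z-z^*\|^2$. The ordered variables $\|z^*\|^2/r^2$ and $\|Z\|^2/r^2$ have the same limit law, so their difference vanishes in probability. Hence $Z-z^*=o_p(r)$.

Suppose that $\Pr(D_{\min}\le Mr)$ stays away from zero along a subsequence, for some $M$. Each $a(x)^\top\zeta$ is nondegenerate, so we can cover $\mathcal X$ by finitely many relatively open sets $O$ with
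$$
\Pr\Big\{\sup_{x\in O}a(x)^\top\zeta<-M-1\Big\}>0.
$$
Along a further subsequence, one such $O$ contains an $x_{it}$ with $D_{it}\le Mr$ with probability bounded below. By Lemma 2, $Z/r$ converges to $\zeta$ conditionally on this event. With probability bounded below, $Z$ then violates a constraint of $K$ by at least $r$. This contradicts $Z-z^*=o_p(r)$.

(ii) Cover $\mathcal X$ by finitely many open sets on which $a$ varies by at most $\varepsilon$. Saturation gives $\inf_xa(x)^\top z^*\ge-\varepsilon|z^*|-o_p(r)$. Hence $z^*+\eta v\in\mathcal C$ for some $\eta=o_p(r)$. Since $\mathcal C\subset K$, we have $F(z^*+\eta v)\ge F(\Pi_{\mathcal C}Z)-o_p(r^2)$. By (A.4),
$$
\hat h=\Pi_{\mathcal C}Z+o_p(r).\tag{A.6}
$$

(iii) Here $K=\{h:a^\top h\ge-D_{\min}\}$. Lemma 2 with $H_t=\{\min_iD_{it}\le wr\}$ gives joint convergence to independent limits. The stated formula is the projection onto this half-space. ∎

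### A.3. Proof of Theorem 3

Let $g_t=n^{-1}\sum_is_{it}$. Lindeberg's condition and truncation give $r^{-2}\sum_tg_tg_t^\top\xrightarrow{p}I\Sigma I$.

Write the regular part of $\hat g_t$ as $g_t+e_t$. The proof of Lemma 1 shows that $|e_t|\le C|\hat h|w_t$, where $w_t=n^{-1}\sum_i\Psi_{it}^2$. We have $\sum_tw_t=O_p(1)$. Also $\max_tw_t=o_p(1)$, because $\sum_t\mathbb Ew_t^{q/2}\le CT^{1-q/2}$. Therefore $\sum_t|e_t|^2=o_p(r^2)$.

On any event where all observations are regular and $\hat h=Z+o_p(r)$, it follows that $A=I+o_p(1)$ and $B/r^2=I\Sigma I+o_p(1)$. The Wald statistic is then $Z^\top\Sigma^{-1}Z/r^2+o_p(1)$. This proves (i). It also applies on the event $\{\inf_xa(x)^\top Z\ge\varepsilon r\}$, where w.h.p. $\hat D\ge D$ for every observation.

For (ii), work on the event $\{\operatorname{dist}(Z,\mathcal C)\ge\varepsilon r,\ |Z|\le r/\varepsilon\}$. For $c\le1/2$, put
$$
m_c=\mathbb P_n\{1_{\rm sq}(\hat k-1)/\hat D\}.
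$$
The score equation and (A.3) give $\mathbb P_n\nabla\ell_{\hat\theta}1_{\rm sq}=I(\hat h-Z)+o_p(r)$. By (A.1), squeezed scores equal $(\hat k-1)\{a(x)+o_p(1)\}/\hat D$, uniformly. Since $a^\top v\ge1$ and $a$ is bounded, (A.6) implies, w.h.p.,
$$
r/C_\varepsilon\le m_c\le C_\varepsilon r,\tag{A.7}
$$
with $C_\varepsilon$ independent of $c$. In particular, $B=O_p(r^2)$. By (A.1) and (A.3),
$$
A=I+o_p(1)+\mathbb P_n\{1_{\rm sq}(\hat k-1)\hat a\hat a^\top/\hat D^2\}.\tag{A.8}
$$

Because $D_{\min}/r^2\xrightarrow{p}\infty$, squeezed observations satisfy, w.h.p.,
$$
\hat a^\top\hat h=\hat D-D+O(|\hat h|^2)\le-D/4\le-\hat D/(4c),
$$
and $v^\top\hat a\ge1/2$. Thus $v^\top A\hat h\le C_\varepsilon r-m_c/(8c)$. As $c$ is arbitrary, $|v^\top A\hat h|/r$ diverges in probability. Hence $\theta_0$ lies outside the Wald region w.h.p. on this event.

The boundary of $\mathcal C$ is a null set for $\zeta$. Letting $\varepsilon\downarrow0$, the coverage tends to
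$$
\Pr(\zeta\in\mathcal C,\ \zeta^\top\Sigma^{-1}\zeta\le\chi^2_{P,p})=p\Pr(\zeta\in\mathcal C),
$$
since the length and direction of $\Sigma^{-1/2}\zeta$ are independent. The cone lies in a half-space, and equals one without covariates.

For (iii), stay on the same event. Relations (A.7) and (A.8) did not use the condition on $D_{\min}/r^2$. With $c=1/2$, (A.8) reads $A=\tilde I+\Lambda\hat a\hat a^\top$, where $\tilde I\xrightarrow{p}I$. For any $c\le1/2$, squeezed observations have $|\hat b-b|=D-\hat D\ge\hat D/(2c)$. Hence $\Lambda|\hat b-b|\ge m_c/(2c)$. Both $\Lambda|\hat b-b|/r$ and $\Lambda$ therefore diverge.

The Sherman–Morrison formula gives
$$
A^{-1}\hat a=O_p(1/\Lambda),\qquad A^{-1}\xrightarrow{p}\Gamma I^{-1},\qquad \Gamma=\mathrm{Id}-\frac{I^{-1}aa^\top}{a^\top I^{-1}a}.
$$
The standard error of $\hat b$ is thus $O_p(r/\Lambda)$, and its interval misses $b$ w.h.p.

The squeezed part of $\hat g_t$ is $\omega_t\{\hat a+o_p(1)\}$, with $\omega_t\ge0$ and $\sum_t\omega_t=O_p(r)$. Consequently $A^{-1}BA^{-1}/r^2\xrightarrow{p}\Gamma\Sigma\Gamma^\top$, while $\hat h=\Gamma Z+o_p(r)$. If the gradient $u$ is not a multiple of $a$, then $\Gamma^\top u\ne0$. The limiting $t$-statistic is the standardized $u^\top\zeta$ on $\{a^\top\zeta>0\}$ and the standardized $u^\top\Gamma\zeta$ on $\{a^\top\zeta<0\}$. By the symmetry $\zeta\mapsto-\zeta$, each half contributes $p/2$ to the coverage. For the endpoint, only the first half contributes. ∎

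### A.4. Proof of Corollary 1

The Gumbel copula has the representation $E_{it}^\alpha=\epsilon_{it}/S_t$ (Marshall and Olkin, 1988). Here the $\epsilon_{it}$ are standard exponential, $\mathbb Ee^{-uS_t}=\exp(-u^{1/\alpha})$, and all these variables are independent. For the Gaussian copula, the normal scores are $\sqrt\rho\,S_t+\sqrt{1-\rho}\,\epsilon_{it}$, with independent standard normal variables.

In both cases, conditional independence gives
$$
\sqrt TZ=T^{-1/2}\sum_tI^{-1}\mathbb E(s_{1t}\mid S_t)+o_{L^2}(1).\tag{A.9}
$$
The conditional laws given $S_t$ form a full exponential family. By uniqueness of Laplace transforms, $\mathbb E(u^\top s\mid S_t)=0$ almost surely forces $u^\top s=0$, and so $u=0$. Thus $\Sigma$ is nonsingular.

It remains to show that $\min E_{it}=T^{-\kappa+o_p(1)}$, since then $D_{\min}=T^{\kappa\xi+o_p(1)}$. For the Gumbel copula this follows from $\vartheta_N=N^{1/\alpha}$.

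The Gaussian case is the two-level model of Derrida (1985). Measure all normal variables in units of $\sqrt{2\log T}$. For $f\in[0,1)$ there are $T^{1-f^2+o_p(1)}$ periods with $S_t\ge f$, and the largest $\epsilon_{it}$ in those periods is $(1+\beta-f^2)^{1/2}+o_p(1)$. Moreover, $\max_tS_t\xrightarrow{p}1$. Divide the positive range of $S_t$ into short intervals and treat the negative values together. This shows that the largest normal score converges to
$$
\max_{0\le f\le1}\Big\{\sqrt\rho\,f+\sqrt{(1-\rho)(1+\beta-f^2)}\Big\}=\sqrt\kappa.
$$
The normal tail formula gives the claim. ∎

### A.5. Proof of Theorem 4

Here $\ell_0$ and $h$ refer to the true parameter of the individual concerned, and $N_g$ is the size of group $g$.

*Step 1: uniform bounds.* The functions (A.5), and $\sup_{|h|\le\varepsilon}(\ell_\theta-\ell_0)_+$, have moment generating functions that are finite near zero. The mean of the latter vanishes as $\varepsilon\downarrow0$. Each individual's series is i.i.d. and $\log N=o(T)$. Chernoff and union bounds therefore give the following, uniformly over $g$ and over $i$ in group $g$.

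- (a) For each $\varepsilon>0$ there is $c_\varepsilon>0$ such that, w.h.p., $L_i(\theta)-L_i(\theta_g)\le-c_\varepsilon T$ whenever $|\theta-\theta_g|\ge\varepsilon$.
- (b) $\sup_\theta L_i(\theta)-L_i(\theta_g)=o_p(T)$.
- (c) $\min_tD_{it}=o_p(1)$.

Fix $c\le1/2$ so that (a) holds with constant $2c$ when $\varepsilon$ is half the smallest distance between the $\theta_g$.

W.h.p., $n^{-2}\le E_{it}\le2\log n$ for all $i,t$. On this event, (1) gives
$$
\ell_\theta-\ell_0=(k_\theta-1)\log(D_\theta/D)+o(1),
$$
uniformly over $|h|\le T^{-1/3}$ and observations with $D_\theta>0$. The right side is $o(1)$ when $D>T^{-1/4}$. Since $\Pr(D\le T^{-1/4})=O(T^{-1/2})$, Hoeffding's inequality shows that w.h.p. no individual has more than $T^{2/3}$ gaps below $T^{-1/4}$. Hence, for any fixed $C_0>0$, w.h.p.
$$
\sum_t\max(\ell_\theta-\ell_0,-C_0\log n)\ge-cT\quad\text{for all $i$ and }|h|\le T^{-1/3}.\tag{A.10}
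$$
In particular, for such $h$,
$$
D_\theta\ge D/n\text{ for all observations of }i\quad\Longrightarrow\quad L_i(\theta)\ge L_i(\theta_g)-cT.\tag{A.11}
$$

*Step 2: parts (i) and (ii).* If no fitted parameter were within $\varepsilon$ of some $\theta_g$, then by (a) and (b) the criterion would fall below its value at the truth. After relabeling, $\hat h_g=\hat\theta_g-\theta_g\xrightarrow{p}0$. By (c), w.h.p. nobody is assigned to a group with a lower true endpoint.

A misassigned individual loses at least $2cT$ relative to the truth. If there are $J$ of them, (A.2) yields
$$
0\le\sum_gN_gT\{F_g(\hat h_g)+o_p(|\hat h_g|^2)\}-cTJ.
$$
Thus $\hat h_g=O_p(r)$ and $J=O_p(Nr^2)$, which proves (i).

For (ii), fit the true groups. The score equation gives $m_{1/2}=O_p(r)$, as in Section A.3, so w.h.p. every squeezed observation has $\hat D\ge1/n\ge D/n$. By (A.11) and (a), each individual strictly prefers its own group.

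*Step 3: two tools for (iii).* Take $r=T^{-1/2}$, fix a group $g<G$, and drop its index where convenient. Let $D_{(1)}<D_{(2)}<\cdots$ be the ordered values of $\min_tD_{it}$ over its members. Put $d=(TN^{1/\alpha})^{-\gamma}$. The representation in Section A.4 gives
$$
D_{(j)}=\lambda\Big(\epsilon_{(j)}\Big/\sum_tS_t\Big)^{\gamma/\alpha}.
$$
Here the $\epsilon_{(j)}$ are order statistics of $N_g$ standard exponentials, independent of $\sum_tS_t\overset{d}{=}T^\alpha S_1$. Rényi's representation of exponential order statistics shows that $D_{(1)}/d$ and $\Delta/d$ have positive finite limits in law, where $\Delta=D_{(2)}-D_{(1)}$. It also gives
$$
\max_{j\le N_g/2}D_{(j)}/j=O_p(d),\qquad \#\{j:D_{(j)}\le2D_{(2)}\}=O_p(1).\tag{A.12}
$$
By (3), $\beta<\beta_g$ implies $d/r\to\infty$ or $Nrd\to0$. If $\beta>\beta_g$, then $d/r\to0$ and eventually $Nrd\ge T^\eta$ for some $\eta>0$.

Next, remove from the group any set $\mathcal M$ of $O_p(Nr^2)$ members. By Hölder's inequality, their regular scores contribute $O_p(r^{2-2/q})=o_p(r)$ to the group average. Thus (A.1) and (A.3) give
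$$
\frac1{N_gT}\sum_{i\text{ retained}}\nabla L_i(\theta)=I(Z-h)+m_\theta\{a+o_p(1)\}+o_p(r).\tag{A.13}
$$
This holds uniformly over $h=O_p(r)$ for which all retained gaps are positive. Here $m_\theta\ge0$ is the sum of $(k_\theta-1)/(N_gTD_\theta)$ over retained squeezed observations. The location coordinate of $a$ equals one.

*Step 4: when recovery succeeds.* Suppose $\hat\tau\ne\tau^0$. Let $g$ be the lowest group with misassigned members, and let $\mathcal M$ be the set of these members. By Step 2, $g<G$, and the fitted group $g$ is exactly the true group with $\mathcal M$ removed.

Members of $\mathcal M$ weakly prefer another group. By (a) and (A.11), it follows that $u=b_g-\hat b_g\ge D_{(1)}/2$. Each of the following cases therefore has vanishing probability.

1. The case $d/r\to\infty$ contradicts $u=O_p(r)$.
2. Suppose $a^\top Z\ge\varepsilon r$. The left side of (A.13) vanishes at $\hat\theta_g$. Multiplying by $a^\top I^{-1}$ gives $a^\top\hat h\ge a^\top Z-o_p(r)$, which contradicts $u>0$.
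3. Suppose $Nrd\to0$. Raise the fitted location by $u$ and return $\mathcal M$ to group $g$. By (A.13), the retained members lose at most $O_p(nr)u$. By (a) and (A.11), the returned members gain at least $cT|\mathcal M|$. Some retained member has a gap at most $D_{(|\mathcal M|+1)}$, so $u<D_{(|\mathcal M|+1)}=O_p(d)|\mathcal M|$. The loss is thus $O_p(Nrd)\,T|\mathcal M|$, which contradicts optimality.

Hence, w.h.p., failure requires some $g<G$ with $\beta>\beta_g$ and $a_g^\top Z_g<\varepsilon r$.

*Step 5: when recovery fails.* Suppose $g<G$, $\beta>\beta_g$, $a^\top Z\le-\varepsilon r$ and $\hat\tau=\tau^0$. Theorem 1 gives
$$
\hat b_g-b_g=o_p(r),\qquad I(Z-\hat h)=\frac{a^\top Z}{a^\top I^{-1}a}\,a+o_p(r).
$$
Move the individual attaining $D_{(1)}$ to group $G$. Then lower the location of group $g$ until its endpoint is $b_g-(D_{(1)}+D_{(2)})/2$. This shift is at least $\Delta/2$ and is $o_p(r)$. Since $Nr^2\to\infty$, (A.13) applies along the shift.

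Along it, all retained gaps are at least $\Delta/2$, and squeezed observations have $D\le2D_{(2)}$. By (A.12) there are $O_p(T)$ of them, so $m_\theta=O_p\{1/(Nd)\}=o_p(r)$. The location coordinate of (A.13) is therefore at most $-r/C_\varepsilon$ throughout. The retained members gain at least $N_gTr\Delta/(2C_\varepsilon)$, which exceeds $T^{1+\eta/2}$ w.h.p.

The transferred individual loses at most $T(\log n)^C$. Indeed, its old log-densities are bounded above, and its gaps from $\hat b_G$ lie between a positive constant and $C\log n$. The criterion has increased, which is a contradiction.

Finally, (A.9) holds in each group with the same $S_t$. The vectors $\sqrt TZ_g$ therefore converge jointly, and each $a_g^\top\zeta_g$ is nondegenerate. Letting $\varepsilon\downarrow0$ in Steps 4 and 5 proves (iii). ∎

### A.6. Proof of Theorem 5

W.h.p., $-2\log n-C\le\ell_0\le C$ for all observations. Then $\ell_0^\flat=\ell_0$ and, for every fixed $m>0$ and large $T$,
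$$
\max(\ell_\theta-\ell_0,-4\log n)\le\ell_\theta^\flat-\ell_0\le\max(\ell_\theta-\ell_0,-m).\tag{A.14}
$$

(i) The upper bound gives consistency and the rate $O_p(r)$, as in the proof of Theorem 1. The proof of Lemma 1 shows that $\ell_\theta-\ell_0<-c$ implies $|h|\Psi\ge1/C$. With $m=c$, the averages of the two bounds in (A.14) therefore differ by at most
$$
C(\log n)|h|^q\,\mathbb P_n\Psi^q=o_p(|h|^2),
$$
uniformly in $|h|\le T^{-1/3}$. So $\mathbb P_n(\ell^\flat_\theta-\ell_0)=F(h)+o_p(|h|^2)$ there. Comparison with $h=Z$ gives the claim.

(ii) W.h.p., retained observations are regular and omitted ones have $D\le2T^{-1/3}$. With $h=\hat\theta^\flat-\theta_0$, each estimated score differs from $s$ by at most
$$
C\min(\Psi,|h|\Psi^2)+C\Psi1\{D\le2T^{-1/3}\}.
$$
The average square of this bound vanishes in probability, by dominated convergence. The Cauchy–Schwarz inequality gives $T\sum_t|\hat g_t-g_t|^2\xrightarrow{p}0$, so $TB\xrightarrow{p}I\Sigma I$. Also $A\xrightarrow{p}I$, by (A.3) and $\mathbb P_n\Psi^21\{D\le2T^{-1/3}\}\xrightarrow{p}0$.

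(iii) By the upper bound in (A.14), statements (a) and (b) and the rate $\hat h_g=O_p(r)$ of Section A.5 also hold for the floored criterion. By the lower bound and (A.10), each individual loses at most $cT$ in its own fitted group, relative to the truth. It loses at least $2cT$ in any other group. Hence $\hat\tau^\flat=\tau^0$ w.h.p. ∎
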